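# THE DEPENDENCE THRESHOLD FOR CONVOLUTIVE MIXTURES OF SPARSE SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article determines how dependent sparse sources can be, in space and time, before their convolutive mixtures cease to be identifiable. The sources are bounded, stationary, ergodic and exactly zero when inactive. Dependence is measured by the mutual information between the on/off state of a sample and all earlier samples. We give an explicit threshold in terms of the source densities and a bound on the atoms of the amplitudes. Among sources below it, every FIR channel with full column rank on the unit circle is identifiable. The threshold cannot be raised by any method. We also treat adversarial amplitudes, for a fixed number of sources with a common density tending to zero. Maximizing sparsity then tolerates a total on/off dependence of asymptotically one half of the on/off entropy of one sample when the channel is equalizable. The fraction is one third when the channel merely has two or more columns that are distinct up to scale and delay, which includes single-sensor mixtures. Both fractions are sharp for this criterion.

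***Index Terms*—** Convolutive Blind Source Separation, Sparse Component Analysis, Dependent Sources, Identifiability.

## 1. INTRODUCTION

Convolutive Blind Source Separation (BSS) asks for the inputs of an unknown multichannel filter, given only its outputs. The classical guarantees assume independence across sources, and also across time when the filtering itself is to be undone [1, 2].

Bounded Component Analysis (BCA) replaces independence with conditions on the source domain [3, 4]. Babatas and Erdogan [5] carried this idea to convolutive mixtures of sparse sources, with the aim of allowing dependence in both space and time. Their local dominance assumption asks for windows, about twice as long as the overall filter or longer, that contain a single spike of maximal size. Even for independent Bernoulli activity, the wait for such a window is exponential in the filter length. The assumption also gives no measure of how much dependence is tolerable.

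Later volume-based results use sufficient scattering conditions, for instantaneous mixtures [6, 7] and for fully observed state-space systems [8]. For a single i.i.d. Bernoulli–Gaussian source, [9] finds the phase transition of a convex program supplied with an initial guess. Sparsity alone does not give uniqueness in blind deconvolution [10], and the convolutional uniqueness results of [11] concern a known dictionary. For instantaneous mixtures, uniqueness of the sparsest factorization is known under independence [12], and under spanning or support variability conditions that permit dependence [13, 14]. None of these works gives a threshold on the amount of dependence.

In this article, we find such a threshold for bounded, stationary, ergodic and exactly sparse sources. Let each source be active with probability $\theta$. Let $\tau$ bound the probability of any one nonzero amplitude, given the past and given that the sample is active. For $\theta<1/(1+\tau)$, the threshold is

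$$h(\theta)-\theta\,h\Big(\frac1{1+\tau}\Big)-(1-\theta)\,h\Big(\frac{\tau\theta}{(1+\tau)(1-\theta)}\Big),$$

where $h$ is the binary entropy. It involves neither the filter length nor the number of sources. For $\tau=1$, the amplitudes may be deterministic functions of the past. For $\tau=0$, it is enough that no source's activity is a function of the past. Unequal densities are also solved exactly. For adversarial amplitudes and for underdetermined mixtures, we obtain the leading term of the threshold as $\theta\to0$.

These are identifiability results, and no efficient algorithm is claimed. The finite-sample statements assume noiseless mixtures. No result of [5] is used in the proofs.

Section 2 describes the setup. Section 3 contains the objective, the theorems and their proofs. Section 4 evaluates the threshold on examples.

## 2. CONVOLUTIVE SETUP FOR DEPENDENT SPARSE SOURCES

Logarithms are natural unless marked otherwise, and $x$ denotes the unit delay.

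- The sources $\mathbf s(n)\in\mathbb R^p$, $n\in\mathbb Z$, form a bounded, stationary and ergodic process. A nonzero sample is a *spike*. The *activity* of source $j$ is $\sigma_j(n)=\mathbf 1[s_j(n)\ne0]$, and its *density* is $\theta_j=\mathbb E\sigma_j(n)$.

- Samples are ordered by time and then by source index. Let $\mathcal F_{j,n}$ be generated by all samples that precede $s_j(n)$, and let $\pi_j(n)=\Pr(\sigma_j(n)=1\mid\mathcal F_{j,n})$. The *dependence* of source $j$ is the mutual information between its activity and this past:
$$I_j=h(\theta_j)-\mathbb E\,h(\pi_j(n)).\tag{1}$$

- The number $\tau\in[0,1]$ is such that, almost surely,
$$\Pr(s_j(n)=c\mid\mathcal F_{j,n})\le\tau\,\pi_j(n)\quad\text{for all }j\text{ and all }c\ne0.\tag{2}$$
Every process satisfies (2) with $\tau=1$.

- The mixtures are $\mathbf y=\mathbf H*\mathbf s$, where $\mathbf H(x)$ is a $q\times p$ polynomial matrix of degree less than $K$. We call $\mathbf H$ *regular* if it has full column rank on the unit circle. Every FIR-equalizable channel is regular, and minimum phase is not required.

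- A separator is a $p\times q$ rational matrix $\mathbf W(x)$ without poles on the unit circle. It acts through its stable, possibly two-sided, impulse response. Its output is $\mathbf z=\mathbf G*\mathbf s$, where $\mathbf G=\mathbf W\mathbf H$. We call $\mathbf W$ and $\mathbf G$ *perfect* if $\mathbf G$ is a permutation matrix times $\mathrm{diag}(\lambda_1x^{d_1},\dots,\lambda_px^{d_p})$ with all $\lambda_i\neq0$.

- An *extractor of order $P$* is a row $\mathbf g=x^d\mathbf a(x)/b(x)$ with $|d|\le P$. Here $\mathbf a\in\mathbb R[x]^{1\times p}$ and $b\in\mathbb R[x]$ have degree at most $P$, $\mathbf a(0)\ne\mathbf 0$, $b(0)=1$, and $b$ has no zero on the unit circle. The extractor is *normalized* if $d=0$. It is *perfect* if $\mathbf g=\lambda x^d\mathbf e_j$ for a standard basis row $\mathbf e_j$. Every nonzero row of $\mathbf G$ is an extractor of some order.

## 3. SPARSEST OUTPUT APPROACH

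For $0<\theta,\eta<1/(1+\tau)$, put

$$m=\frac{\min(\theta,\eta)}{1+\tau},\qquad\alpha=\frac m\eta,\qquad\beta=\frac{\theta-m}{1-\eta},\tag{3}$$

$$\Delta_\tau(\theta,\eta)=h(\theta)-\eta\,h(\alpha)-(1-\eta)\,h(\beta).\tag{4}$$

This is the mutual information of two bits that have means $\theta$ and $\eta$ and are both one with probability $m$. Since $m>\theta\eta$, it is positive, and $0\le\beta<\theta<\alpha\le1/(1+\tau)$. In place of local dominance, we use the following ***subcritical dependence*** assumption.

**Assumption (S):** For every $j$, we have $0<\theta_j<1/(1+\tau)$ and
$$I_j<\Delta_j:=\min_{1\le l\le p}\Delta_\tau(\theta_j,\theta_l).$$

### 3.1. Objective Function

For an extractor $\mathbf g$, let $\nu(\mathbf g)$ be the fraction of times $n\in\{1,\dots,L\}$ at which $(\mathbf g*\mathbf s)(n)\ne0$. A delay by $d$ changes $\nu$ by at most $|d|/L$. We write

$$\hat\theta_j=\nu(\mathbf e_j),\qquad\mu(\mathbf g)=\max\{\hat\theta_j:g_j\ne0\}.$$

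The objective is the usual $\ell_0$ count (see, e.g., [9, 12]):

$$J(\mathbf W)=\frac1L\sum_{n=1}^L\|\mathbf z(n)\|_0.\tag{5}$$

It is minimized subject to $\det\mathbf G\not\equiv0$. This constraint does not require knowledge of $\mathbf H$. Under (S), Theorem 1 shows that it holds exactly when the outputs satisfy no nontrivial FIR relation.

### 3.2. Global Optimality Below the Threshold

**Theorem 1:** Assume (S). There is an $\epsilon>0$, depending only on $\tau$, the $\theta_j$ and the $I_j$, with the following property. Let $P=P(L)$ satisfy

$$(p+2)(P+1)\log(2L^2+1)\le\epsilon^2L.\tag{6}$$

Then, with probability tending to one as $L\to\infty$,

$$\nu(\mathbf g)>\mu(\mathbf g)+\epsilon\quad\text{for every normalized imperfect extractor of order }P.\tag{7}$$

On this event, take any channel and any family of separators whose matrices $\mathbf G$ are nonsingular with rows of order $P$. If the family contains a perfect separator, then all global minima of (5) in it are perfect.

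The proof needs two lemmas. The first is deterministic. It turns a violation of (7) into a good predictor of one source.

**Lemma 1:** Suppose that $P\le\epsilon L$ and that (7) fails. Then there are indices $k,l$ and a sequence $r$ with the following properties. First,

$$b*r=\tilde{\mathbf a}*\mathbf s,\qquad b(0)=1,\qquad\tilde a_j(0)=0\ \text{ for }j\ge k,\tag{8}$$

for polynomials $\tilde{\mathbf a},b$ of degree at most $P$. Second, let $X$, $F$ and $C$ be the fractions of times in $\{1,\dots,L\}$ at which, respectively,

$$r\ne0,\ s_k\ne0;\qquad r\ne0,\ s_k=0;\qquad r=s_k\ne0.$$

Then

$$X+C\ge\min(\hat\theta_k,\hat\theta_l)-2\epsilon,\qquad C-F\ge\min(\hat\theta_k,\hat\theta_l)-\hat\theta_l-\epsilon.\tag{9}$$

*Proof:* Among the extractors that violate (7), choose $\mathbf g=\mathbf a/b$ with the smallest $\nu$. Let $k$ be the largest index with $a_k(0)\ne0$, and scale so that $a_k(0)=1$. Put $\tilde{\mathbf a}=b\,\mathbf e_k-\mathbf a$ and $r=(\mathbf e_k-\mathbf g)*\mathbf s$. Then (8) holds.

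Since $\mathbf g$ is imperfect, $\mathbf e_k-\mathbf g$ is nonzero. It therefore equals $x^d\mathbf g'$, where $0\le d\le P$ and $\mathbf g'$ is a normalized extractor of order $P$. As $\mathbf g*\mathbf s=s_k-r$,

$$\nu(\mathbf g)=\hat\theta_k-C+F,\qquad X+F\ge\nu(\mathbf g')-\epsilon.\tag{10}$$

Suppose first that $\nu(\mathbf g')\ge\nu(\mathbf g)-\epsilon$. Then (10) gives $X+C\ge\hat\theta_k-2\epsilon$. Choose $l$ to maximize $\hat\theta_l$. Then $C-F=\hat\theta_k-\nu(\mathbf g)\ge\hat\theta_k-\hat\theta_l-\epsilon$, and (9) follows.

Otherwise, $\nu(\mathbf g')<\nu(\mathbf g)-\epsilon\le\mu(\mathbf g)$. By minimality, $\mathbf g'$ is perfect or satisfies the inequality in (7). In either case,
$$\mu(\mathbf g')\le\nu(\mathbf g')<\mu(\mathbf g).$$
Apart from source $k$, the two extractors involve the same sources. Hence $\mu(\mathbf g)=\hat\theta_k$, and $\mu(\mathbf g')=\hat\theta_l<\hat\theta_k$ for some $l$. Now (10) gives $C-F\ge-\epsilon$, and then $X+C\ge X+F-\epsilon\ge\hat\theta_l-2\epsilon$. ∎

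The sequence $r$ is not yet a causal predictor, because its taps and initial conditions can depend on the whole record. The second lemma removes this difficulty. It combines the dimension count of Rónyai, Babai and Ganapathy [15] with the halving argument of online learning [16]. Zero sets are studied from the online viewpoint in [17], and randomized covers of this kind appear in [18].

**Lemma 2:** Polynomials $f_1,\dots,f_T$ of degree at most $D$ on $\mathbb R^N$ are disclosed one at a time. Let $B=(TD+1)^N$.

(i) There is a randomized rule that guesses, on seeing $f_i$, whether $f_i(\omega)=0$. It receives no information about $\omega$. For every $\omega$, it makes no error with probability at least $1/B$.

(ii) Suppose that some of the polynomials have the form $f-\xi$, where $f$ is disclosed before the number $\xi$. At each such step, the rule can name a number $c$ before seeing $\xi$. In an error-free run, the event $f(\omega)=\xi\ne c$ occurs at most $\log_2B$ times.

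*Proof:* For $Z\subset\mathbb R^N$, let $\phi_d(Z)$ be the dimension of the space of functions on $Z$ given by polynomials of degree at most $d$. Let $\deg f\le D$, $Z^0=Z\cap\{f=0\}$ and $Z^1=Z\setminus Z^0$. Then

$$\phi_d(Z^0)+\phi_d(Z^1)\le\phi_{d+D}(Z).\tag{11}$$

Indeed, restrict the functions of degree at most $d+D$ from $Z$ to $Z^0$. The image has dimension at least $\phi_d(Z^0)$. The kernel contains the products of $f$ with polynomials of degree at most $d$, and these form a space of dimension $\phi_d(Z^1)$.

Let $Z_i$ be the set of points consistent with the first $i$ guesses, and let $\Phi_i=\phi_{(T-i)D}(Z_i)$. At step $i$, put $d=(T-i)D$ and split $Z_{i-1}$ by $f_i$. Choose between the two parts with probabilities proportional to $\phi_d$. By (11), $\Phi_i\le\Phi_{i-1}$, and the choice made has probability at least $\Phi_i/\Phi_{i-1}$. On the error-free run, $\Phi_T=1$ and $\Phi_0\le B$. Multiplying over $i$ proves (i).

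For (ii), (11) shows that at most one number $c$ satisfies $\phi_d(Z_{i-1}\cap\{f=c\})>\Phi_{i-1}/2$. Name it, or name $0$ if there is none. If $f(\omega)=\xi\ne c$ and the guess is correct, then $\Phi_i\le\Phi_{i-1}/2$. This can happen at most $\log_2B$ times.

All these choices are semialgebraic in the coefficients, and hence measurable. ∎

*Proof of Theorem 1:* If $\tau=0$, continuity shows that (S) also holds for a small positive $\tau$. We may therefore assume $\tau>0$, so that $0<\beta<\alpha<1$ in (3). Let $\epsilon\le1/2$ be small, and define

$$\Pi_k=\prod_{n=1}^L\pi_k(n)^{\sigma_k(n)}(1-\pi_k(n))^{1-\sigma_k(n)}.$$

Call a source realization *typical* if, for all $k$,

$$|\hat\theta_k-\theta_k|\le\epsilon,\qquad\tfrac1L\log\Pi_k\le I_k-h(\theta_k)+\epsilon.\tag{12}$$

By the ergodic theorem, this has probability tending to one.

*Step 1: a causal guess.* Fix $k$. Writing $\tilde{\mathbf a}[i]$ and $b[i]$ for the taps, every solution of (8) satisfies, for $n\geq1$,

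$$r(n)=\sum_{i=0}^{n-1}\tilde{\mathbf a}[i]\,\mathbf s(n-i)-\sum_{i=1}^{n-1}b[i]\,r(n-i)+\psi(n).\tag{13}$$

Here $\psi(n)$ collects the terms with nonpositive time index, and it vanishes for $n>P$. Let $\omega$ list the free taps and $\psi(1),\dots,\psi(P)$. It has at most $(p+2)(P+1)$ coordinates. By induction, $r(n)=f_n(\omega)$ for a polynomial $f_n$ of degree at most $n$. By the last condition in (8), the coefficients of $f_n$ are $\mathcal F_{k,n}$-measurable.

Apply Lemma 2, with randomness independent of the sources, to

$$f_1,\ f_1-s_k(1),\ f_2,\ f_2-s_k(2),\ \dots,\ f_L,\ f_L-s_k(L).$$

By (6), $\log B\le\epsilon^2L$. In particular, $\log_2B\le\epsilon L$ and $P\le\epsilon L$. Let $\rho_n=1$ if the rule guesses $f_n\ne0$, and $\rho_n=0$ otherwise. Let $c_n$ be the number it names before seeing $s_k(n)$. Both depend only on $\mathcal F_{k,n}$ and the auxiliary randomness.

*Step 2: two unlikely events.* The variables
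$$Y_n=\rho_n\sigma_k(n)\big(\mathbf 1[s_k(n)=c_n]-\tau\big)$$
lie in $[-\tau,1-\tau]$. By (2), they have nonpositive conditional means. The Azuma–Hoeffding inequality gives

$$\Pr\Big(\sum_{n=1}^LY_n>\epsilon L\Big)\le e^{-2\epsilon^2L}.\tag{14}$$

For each $l$, take $m,\alpha,\beta$ from (3) with $(\theta,\eta)=(\theta_k,\theta_l)$. Put $q_n=\alpha$ if $\rho_n=1$, and $q_n=\beta$ otherwise. Define

$$Q_{kl}=\prod_{n=1}^Lq_n^{\sigma_k(n)}(1-q_n)^{1-\sigma_k(n)}.$$

Each factor of $Q_{kl}/\Pi_k$ has conditional mean at most one. Therefore

$$\mathbb E[Q_{kl}/\Pi_k]\le1,\qquad\Pr\big(Q_{kl}/\Pi_k\ge e^{\epsilon L}\big)\le e^{-\epsilon L}.\tag{15}$$

*Step 3: a violation forces one of them.* Fix a typical realization for which (7) fails, and take $k,l,r$ from Lemma 1. With conditional probability at least $1/B$, the rule for $k$ makes no error at the corresponding $\omega$. Suppose this happens and the event in (14) does not. Lemma 2(ii) then gives $C\le\tau X+2\epsilon$. Together with (9) and (12), this yields

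$$X\ge m-5\epsilon,\qquad\tau X-F\ge\tau m-(\theta_l-m)-5\epsilon.\tag{16}$$

Put $u=\log(\alpha/\beta)$ and $v=\log\frac{1-\beta}{1-\alpha}>0$. The function $t(1-t)^\tau$ increases on $[0,1/(1+\tau)]$, so $u\ge\tau v$. Counting the four possible values of $(\rho_n,\sigma_k(n))$ gives

$$\tfrac1L\log Q_{kl}=(u-\tau v)X+v(\tau X-F)+\hat\theta_k\log\beta+(1-\hat\theta_k)\log(1-\beta).$$

At $(X,F,\hat\theta_k)=(m,\theta_l-m,\theta_k)$, the right side equals $\Delta_\tau(\theta_k,\theta_l)-h(\theta_k)$. Thus (12) and (16) imply

$$\tfrac1L\log(Q_{kl}/\Pi_k)\ge\Delta_\tau(\theta_k,\theta_l)-I_k-A\epsilon,\tag{17}$$

where $A$ depends only on $\tau$ and the densities. By (S), we can choose $\epsilon$ so that the right side is at least $\epsilon$ for all $k,l$. The event in (15) then occurs.

Summing (14) and (15) over the indices, a realization is typical and violates (7) with probability at most

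$$B\big(pe^{-2\epsilon^2L}+p^2e^{-\epsilon L}\big)\le2p^2e^{-\epsilon^2L}.$$

*Step 4: global minima.* A nonsingular $\mathbf G$ has a nonzero term in the expansion of its determinant. Its rows $\mathbf g_i$ therefore satisfy $\sum_i\mu(\mathbf g_i)\ge\sum_j\hat\theta_j$. If $\mathbf G$ is imperfect, then so is one of its rows, and (7) gives
$$J>\sum_j\hat\theta_j+\epsilon-pP/L.$$
A perfect separator has $J\le\sum_j\hat\theta_j+pP/L$. By (6), $2pP/L<\epsilon$ for large $L$. ∎

The theorem also gives identifiability from the law of the mixtures, and here noise is allowed.

**Corollary:** Let $\mathbf s$ and $\mathbf t$ each satisfy (S), possibly with different dimensions and parameters. Let $\mathbf H,\mathbf H'$ be regular channels. Let $\mathbf n,\mathbf n'$ be zero-mean white Gaussian noises, independent of the sources, with covariances $\gamma\mathbf I,\gamma'\mathbf I$, where $\gamma,\gamma'\ge0$. If $\mathbf H*\mathbf s+\mathbf n$ and $\mathbf H'*\mathbf t+\mathbf n'$ have the same law, then $\gamma=\gamma'$, the numbers of sources agree, and $\mathbf H=\mathbf H'\mathbf G$ with $\mathbf G$ perfect.

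*Proof:* Suppose $\gamma'>\gamma$. Dividing characteristic functions shows that $L$ consecutive samples of $\mathbf H*\mathbf s$ have a density on $\mathbb R^{qL}$. With probability tending to one, however, fewer than $pL\le qL$ spikes contribute to them. They then lie in a finite union of proper subspaces, a contradiction. By symmetry $\gamma=\gamma'$, so the noiseless mixtures have the same law.

The matrix
$$\mathbf W=\big(\mathbf H'(1/x)^T\mathbf H'(x)\big)^{-1}\mathbf H'(1/x)^T$$
is a stable left inverse of $\mathbf H'$. With $\mathbf G=\mathbf W\mathbf H$, the process $\mathbf G*\mathbf s$ has the law of $\mathbf t$, and $(\mathbf H-\mathbf H'\mathbf G)*\mathbf s=\mathbf 0$ almost surely.

By (7) and the ergodic theorem, the output of any fixed imperfect extractor has density at least $\max\{\theta_j:g_j\ne0\}+\epsilon$. In particular, no extractor has zero output, so $\mathbf H=\mathbf H'\mathbf G$. The same argument applies with the two models exchanged. Hence the numbers of sources agree and $\mathbf G$ is nonsingular.

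By symmetry, assume that the total density of $\mathbf t$ is at most that of $\mathbf s$. As in Step 4, an imperfect $\mathbf G$ would make it strictly larger. ∎

### 3.3. Non-Identifiability at the Threshold

The threshold is a property of the problem, and no other objective can improve it. We exclude only the case $p=1$, $\tau=0$. There $\Delta_1=h(\theta_1)$ is already the largest value that $I_1$ can take.

**Theorem 2:** Fix $\tau\in[0,1]$, densities $\theta_1,\dots,\theta_p\in(0,1/(1+\tau))$ and an index $k$. Assume $p\ge2$ or $\tau>0$. There are source processes $\mathbf s$ and $\mathbf t=\mathbf G*\mathbf s$, with $\mathbf G$ FIR, regular and imperfect, such that both have the given densities, satisfy (2), and have

$$I_k=\Delta_k,\qquad I_j=0\quad(j\ne k).$$

Consequently, for every regular $\mathbf H$, the inequivalent models $(\mathbf H\mathbf G,\mathbf s)$ and $(\mathbf H,\mathbf t)$ produce identical mixtures.

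*Proof:* Let $l$ attain the minimum defining $\Delta_k$. If $\tau=0$, we can take $l\ne k$, because $\Delta_0(\theta_k,\theta_k)=h(\theta_k)$. Take $m,\alpha,\beta$ from (3) for $(\theta_k,\theta_l)$. Sources other than $k,l$ are independent i.i.d. sequences with uniform amplitudes, and $\mathbf G$ leaves them unchanged.

*Case $l\ne k$.* Let $(\zeta,\zeta')$ be uniform on the hexagon $\{(u,v):|u|,|v|,|u-v|\le1\}$. Let the pairs $(s_l(n-1),s_k(n))$ be i.i.d. with the following law:

| value | $(0,\zeta)$ | $(\zeta,0)$ | $(\zeta,\zeta)$ | $(\zeta,\zeta')$ | $(0,0)$ |
|---|---|---|---|---|---|
| probability | $\theta_k-m$ | $\theta_l-m$ | $\tau m$ | $(1-\tau)m$ | the rest |

Then $\pi_k(n)$ is $\alpha$ if $s_l(n-1)\neq0$, and $\beta$ otherwise. Thus $I_k=\Delta_k$, $I_l=0$, and (2) holds.

If $\theta_l\le\theta_k$, then $\theta_l-m=\tau m$, and the law of the pair is invariant under $(u,v)\mapsto(u,u-v)$. If $\theta_l>\theta_k$, then $\theta_k-m=\tau m$, and it is invariant under $(u,v)\mapsto(v-u,v)$. Apply the appropriate map to every pair, and delay all outputs by one sample. This defines an imperfect FIR matrix $\mathbf G$ with monomial determinant, and $\mathbf G*\mathbf s$ has the same law as $\mathbf s$.

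*Case $l=k$.* Here $\tau>0$ and $1-\alpha=\tau\alpha$. Let $\zeta_n$ be i.i.d. uniform on $[-1,1]$. Let $s_k$ be the stationary Markov process with the following transitions.

- If $s_k(n-1)=0$, then $s_k(n)=\zeta_n$ with probability $\beta$, and $s_k(n)=0$ otherwise.
- If $s_k(n-1)\ne0$, then $s_k(n)$ equals $0$, $s_k(n-1)/2$ or $\zeta_n$, with probabilities $\tau\alpha$, $\tau\alpha$ and $(1-\tau)\alpha$.

This process regenerates at zero and is ergodic. It has density $\theta_k$, satisfies (2), and has $I_k=\Delta_k$.

Put $t_k=(1-x/2)*s_k$. The pasts of $t_k$ and $s_k$ determine each other. When $s_k(n-1)=0$, we have $t_k(n)=s_k(n)$. Otherwise, $t_k(n)$ has two atoms of mass $\tau\alpha$, one of them at zero, and no other atoms. So $t_k$ has the same conditional activity probabilities as $s_k$, and it also satisfies (2). ∎

### 3.4. Adversarial Amplitudes and Underdetermined Mixtures

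We now drop the stochastic model for the amplitudes. Only the activity is assumed stationary and ergodic, with a common density $0<\theta<1/2$. The amplitudes and the channel may be chosen after the entire activity has been seen.

Let $I_{\rm act}$ be the sum over $j$ of (1), with conditioning on earlier activities only. By the chain rule, $I_{\rm act}$ equals $p\,h(\theta)$ minus the entropy rate of the activity.

When $q<p$, no linear separator exists, so we compare explanations of the data.

- A channel is *reduced* if its columns $\mathbf h_j$ are nonzero and none is a scaled, shifted copy of another. Columns that violate this can be dropped or merged.
- An *explanation* consists of a reduced channel $\mathbf H'$, of degree less than $K$ and with at most $p$ columns, and inputs $\mathbf t(1),\dots,\mathbf t(L)$. It must satisfy $(\mathbf H'*\mathbf t)(n)=\mathbf y(n)$ for $K\le n\le L$.
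- A spike $s_j(n)$ is *reproduced* if its waveform $s_j(n)x^n\mathbf h_j(x)$ is also the waveform of a spike of $\mathbf t$. Spikes are counted on $\{1,\dots,L\}$.

**Theorem 3:** Fix $p$ and the activity process, and let $P,K=o(L/\log L)$.

(a) Suppose that $I_{\rm act}<\Delta_1(\theta,\theta)-2\theta\log(4p)$. Then, for some $\epsilon>0$ and with probability tending to one, the conclusions of Theorem 1 hold simultaneously for all bounded sources with this activity.

(b) Suppose that $0<\delta<1$ and
$$I_{\rm act}<\frac{\delta\theta}{3}\log\frac{\delta^2}{(7p)^{14}\,\theta}.\tag{18}$$
With probability tending to one, the following holds simultaneously for all amplitudes, all $q\ge1$ and all reduced channels. Every explanation with no more spikes than $\mathbf s$ reproduces all but fewer than $\delta\theta L$ spikes of $\mathbf s$. Its channel equals $\mathbf H$ up to the order, scale and delay of the columns.

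(c) The conclusion of (a) fails for activities with $I_{\rm act}$ arbitrarily close to $\Delta_1(\theta,\theta)=\frac\theta2\log\frac1\theta+O(\theta)$. For $p\ge2$ and $q=1$, the conclusion of (b) about the channel fails for an activity with $I_{\rm act}<\frac\theta3\log\frac1\theta+\theta$.

Thus, for fixed $p$ and $\theta\to0$, the two thresholds are $(\frac12+o(1))h(\theta)$ and, when $p\geq2$, $(\frac13+o(1))h(\theta)$. Condition (18) needs a very small density, and its constant is not optimized. It does not involve $K$ or any incoherence condition, so arbitrarily many waveforms may overlap.

We first extend Lemma 2 to unknown amplitudes.

**Lemma 3:** Linear forms $r_1,\dots,r_L$ in a total of at most $w$ unknowns are disclosed one at a time. Their coefficients are polynomials of degree at most $D$ in $\omega\in\mathbb R^N$. For $0<\lambda<1$, there is a randomized rule that guesses in turn whether each form vanishes. For any values of $\omega$ and the unknowns at which at most $R$ forms are nonzero, it makes no error with probability at least
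$$(2DL^2+1)^{-N}\lambda^R(1-\lambda)^w.$$

*Proof:* Keep a list of forms, initially empty. At step $n$, apply Lemma 2(i) to the Gram determinant of the list together with $r_n$. This is a polynomial in $\omega$ of degree at most $2DL$. If it is guessed to vanish, guess $r_n=0$. Otherwise, guess $r_n\ne0$ with probability $\lambda$. With the remaining probability, guess $r_n=0$ and append $r_n$ to the list.

Along the error-free run, the listed forms are linearly independent at $\omega$ and have value zero. A vanishing determinant therefore does imply $r_n=0$, and at most $w$ forms are appended. The guesses about determinants along this run have total probability at least $(2DL^2+1)^{-N}$. The coin tosses contribute at least $\lambda^R(1-\lambda)^w$. ∎

*Proof of Theorem 3(a):* Use $\tau=1$, and define $\Pi_k$ by conditioning on earlier activities. Suppose that the activity is typical and that some amplitudes violate (7). Since $C\le X$, Lemma 1 gives (16). It also gives $F\le X+3\epsilon$, so $r$ is nonzero at most $(2\theta+5\epsilon)L$ times.

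By (13), $r(n)$ is a linear form in $\psi$ and the amplitudes of earlier spikes in the window. This form is determined by the earlier activities, and its coefficients have degree at most $L$ in the taps. There are at most $p(\theta+\epsilon)L+P$ unknowns.

Generate $\rho_n$ by Lemma 3 with $\lambda=1/(p+1)$. Since $e(p+1)^2\le16p^2$, the guesses are all correct with conditional probability at least
$$\exp\big(-L[2\theta\log(4p)+O(\epsilon)+o(1)]\big).$$
When they are, (17) holds with $I_{\rm act}$ in place of $I_k$. As $\mathbb E[Q_{kl}/\Pi_k]\le1$, the activities under consideration have probability at most
$$p^2\exp\big(-L[\Delta_1(\theta,\theta)-I_{\rm act}-2\theta\log(4p)-O(\epsilon)-o(1)]\big).$$
This tends to zero for small $\epsilon$. ∎

*Proof of Theorem 3(b):* We count the position sets $\mathcal A$, of size $a\ge1$, that can be the set of unreproduced spikes. The count ranges over all sources, all reduced channels, and all explanations with no more spikes than the sources.

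*Step 1: a scalar relation.* Remove the initial delay from each column of $\mathbf H$ and $\mathbf H'$, shifting its input accordingly. Choose $\mathbf v_0$ with $\mathbf v_0^T\mathbf h(0)\ne0$ for every column $\mathbf h$. Rescale columns and inputs so that these numbers equal one. Then choose $\mathbf v_1$ so that distinct columns have distinct polynomials $\mathbf v_1^T\mathbf h$.

The distinct columns now give at most $2p$ distinct scalar filters $f_i=(\mathbf v_0+x^K\mathbf v_1)^T\mathbf h$. They have degree less than $2K$, and $f_i(0)=1$. Let $f_1,\dots,f_p$ be those of $\mathbf H$. Subtracting the explanation from the true model gives sequences $u_i$ with

$$\sum_i(f_i*u_i)(n)=0,\qquad2K\le n\le L.\tag{19}$$

Each reproduced spike cancels a different spike of $\mathbf t$, and each unreproduced spike leaves a nonzero entry. Hence the $u_i$ have at most $2a$ nonzero entries in total, and these include the shifted positions of $\mathcal A$.

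*Step 2: merging opposite entries.* For $i<i'$, write $f_i-f_{i'}=\kappa x^df_{ii'}$, where $f_{ii'}(0)=1$ and $1\le d<2K$. At each time $n$, choose a maximal family of disjoint pairs of entries with $u_i(n)=-u_{i'}(n)\ne0$. Replace each pair by one entry of value $\kappa u_i(n)$, at time $n+d$, under the new label $ii'$.

This preserves (19), now with $M\le3p^2$ labels. All entries lie in $\{1,\dots,L+3K\}$. For $2K\le n\le L$, relation (19) reads

$$\sum_iu_i(n)=-r(n),\qquad r(n)=\sum_i\sum_{d\ge1}f_i[d]\,u_i(n-d).$$

Call such a time *spontaneous* if it carries a nonzero entry and $r(n)=0$. A spontaneous time carries at least two entries. If there are exactly two, they are opposite, so by maximality one is a merged entry. Each spontaneous time therefore accounts for at least three original entries. There are at most $2a/3$ such times.

*Step 3: counting.* Fix the following data.

- The pattern of nonzero entries at the at most $5K$ times outside $[2K,L]$. There are $e^{o(L)}$ choices.
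- The set of spontaneous times. With $t=a/(pL)\le1$, there are at most $t^{-2a/3}(1+t)^L\le(pL/a)^{2a/3}e^a$ choices.
- The ordered list of label sets at the occupied times in $[2K,L]$, without the times themselves. Marking the last label of each set encodes this as a word of length at most $2a$ over $2M$ letters. There are at most $2(2M)^{2a}$ choices.

Given these data, build a pattern from left to right. The pattern before time $n$ determines $r(n)$ as a linear form in the unknown entries. Its coefficients are linear in at most $2KM$ unknown taps. Guess whether it vanishes by Lemma 3 with $\lambda=1/2$. If $n$ is spontaneous or $r(n)$ is guessed nonzero, place the next label set at $n$, stopping if none remains.

Every feasible pattern with these data is produced with probability at least $e^{-o(L)}2^{-4a}$. Hence there are at most $e^{o(L)}16^a$ such patterns.

The lags of the merged labels and the column delays have $e^{o(L)}$ choices. Given them, we can undo Step 2, and then choose $\mathcal A$ among at most $2a$ entries in at most $4^a$ ways. The number of sets $\mathcal A$ is therefore at most

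$$e^{o(L)}\big[36p^4\cdot64e\cdot(pL/a)^{2/3}\big]^a\le e^{o(L)}\big[(7p)^{14}(L/a)^2\big]^{a/3},\tag{20}$$

uniformly in $a$.

*Step 4: probability.* Under i.i.d. Bernoulli$(\theta)$ activity, a given set $\mathcal A$ is entirely active with probability $\theta^a$. Condition (18) implies $(7p)^{14}\theta<\delta^2$. Sum (20), multiplied by $\theta^a$, over $\delta\theta L\le a\le pL$. The i.i.d. probability that some such set is active is at most
$$\exp\Big(-L\,\frac{\delta\theta}3\log\frac{\delta^2}{(7p)^{14}\theta}+o(L)\Big).$$

Now apply the Shannon–McMillan–Breiman theorem and the ergodic theorem. Outside an event of vanishing probability, the true probability of the activity block is at most $e^{LI_{\rm act}+o(L)}$ times its i.i.d. probability. By (18), fewer than $\delta\theta L$ spikes are unreproduced, with probability tending to one.

Also with probability tending to one, every source has more than $\delta\theta L$ spikes. Each column of $\mathbf H$ then occurs in $\mathbf H'$, up to scale and delay, and $\mathbf H'$ has no room for others. ∎

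*Proof of Theorem 3(c):* In both examples $s_1=\sigma_1$, and the other sources are independent i.i.d. sequences.

For (a), let $\sigma_1$ be a Markov chain with $\Pr(\sigma_1(n)=\sigma_1(n-1)=1)=m'$ slightly above $\theta/2$. Then $(1-x)*s_1$ has density $2(\theta-m')<\theta$. As $m'\to\theta/2$, we have $I_{\rm act}\to\Delta_1(\theta,\theta)$.

For (b), let $\sigma_1$ be the stationary concatenation of i.i.d. blocks $0$, $10$ and $110$. Let the last two occur at rates $\lambda_1$ and $\lambda_2$ per sample, where $\lambda_1+2\lambda_2=\theta$. There are $1-\theta$ blocks per sample, so the entropy rate is at least $\sum_{i=1}^2\lambda_i\log\frac{1-\theta}{\lambda_i}$.

At $\lambda_1=\lambda_2=\theta/3$, this bound exceeds $\frac{2\theta}3\log\frac1\theta$. It still does when $\lambda_2$ is slightly larger than $\lambda_1$. Since $h(\theta)\le\theta\log(e/\theta)$, we get $I_{\rm act}<\frac\theta3\log\frac1\theta+\theta$.

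Take the single-sensor responses $\mathbf h_1=1$, $\mathbf h_2=1-x$, and $\mathbf h_j=1+jx$ for $j\ge3$. Form $\mathbf H'$ by replacing $\mathbf h_1$ with $1+x$. A block $110$ now needs one spike instead of two. A block $10$ needs at most two, because $1=\frac12(1+x)+\frac12(1-x)$. This explanation saves at least $(\lambda_2-\lambda_1)L-o(L)$ spikes, and none of its columns is a copy of $\mathbf h_1$. ∎

## 4. NUMERICAL EXAMPLES

The values in this section are computed from (4), not from simulation. The table gives the threshold in bits for sources with a common density. The case $\tau=1/2$ covers spikes with independent fair signs. For $\tau=0$, the threshold is the whole entropy $h(\theta)$.

| $\theta$ | $\tau=1$ | $\tau=1/2$ | $\tau=0$ |
|---|---|---|---|
| 0.01 | 0.025 | 0.039 | 0.081 |
| 0.1 | 0.090 | 0.171 | 0.469 |
| 0.3 | 0.057 | 0.192 | 0.881 |

As a first example, let each activity depend on the past only through its own previous value, with nonnegative correlation. For $\tau>0$ and a common density below $1/(1+\tau)$, (S) holds exactly when every source has mean burst length less than $1+1/\tau$. This limit is two samples for unrestricted amplitudes and three for fair signs. It is 257 samples if each nonzero amplitude has at least eight bits of conditional min-entropy.

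As a second example, take one source whose gaps between spikes are 9 or 10, each chosen by a fresh fair coin. Let the amplitudes have no conditional atoms, however strongly they are correlated. No window of 20 or more samples contains only one spike, so local dominance fails for such windows at every record length. The activity is not a function of the past, so (S) holds with $\tau=0$. Theorem 1 then applies to filter orders up to a constant multiple of $L/\log L$.
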